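# Greedy Neural Contextual Bandits Are No-Regret with a Fixed Core Set of Successes

Claude

*Autonomous unpublished manuscript*

Abstract— **The Shannon entropy regularized neural contextual bandit algorithm (SERN) explores by sampling from a softmax policy, and it replays a fixed core set of simulated grasps to prevent forgetting. We ask whether the core set alone can do the exploring. We show that it can, if it consists of successes and covers an optimal policy, even when many of its labels are wrong in reality. The algorithm fits a size-penalized ReLU network to the core set and the collected data, and then acts greedily. For every context distribution and every reward function given by a small network, the regret is $\tilde O(T^{3/4})$. It improves to $\tilde O(T^{2/3})$ when the core images are distributed as the real ones. We prove that both exponents are exact for this algorithm. Labeling real images instead of poses gives $\tilde O(\sqrt T)$.**

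## I. Introduction

Lee et al. [1] treat grasping as a contextual bandit problem whose context is a depth image and whose action is a grasp pose. Their algorithm, SERN, has two components. A softmax policy provides exploration, and a small core set of pretraining examples is added to every training step so that the network does not forget. Assuming a reward gap and a pointwise error bound for the network, they bound the regret by $O(T/\ln T)$. In their experiments the greedy policy does worst, and they conclude that exploration has to be added.

However, the core set also affects which poses are tried. A replayed success raises the predicted quality of a pose until real failures outweigh it. For a table of estimates, this is optimistic initialization. For a neural network the outcome is unclear, since a failure on one image can lower the predictions on images where nothing has been tried. This effect is commonly regarded as the reason that optimistic initialization does not carry over to networks [8].

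In this paper, we show that a network which pays for its size repairs this effect. If it underestimates the reward on a noticeable part of the core set, then taking its maximum with the true reward function lowers the training loss and costs few weights. A well-trained network therefore cannot underestimate by much. A second such comparison limits how much it overestimates its own greedy action.

The resulting algorithm draws no random actions and uses no bonuses or counts. Its analysis needs no reward gap, no diversity of contexts, and no assumed estimation error. Table I lists the results. There, $K$ is the number of actions, $W$ is the size of a network for the reward function, and $C$ measures how well the core set covers an optimal policy.

| Core set | Regret, up to logarithms | Exponent of $T$ |
|---|---|---|
| Poses on simulated images | $C^{1/2}(KW)^{1/4}T^{3/4}$ | exact (Theorem 5) |
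| Poses on real images | $(C^2KW)^{1/3}T^{2/3}$ | exact (Theorem 5) |
| Real images without poses | $(KWT)^{1/2}$ | minimax optimal |

TABLE I: Regret of greedy play with a fixed core set of successes.

## II. Related Work

### A. Greedy Play and Fictitious Data

Greedy play has small regret in linear contextual bandits with diverse contexts [3], [4]. In structured bandits without a suitable identifiability property, its regret is linear [5]. Softmax exploration with a monotone temperature is also suboptimal [2].

Fixed optimistic or regularized estimates are known to help in tabular problems [6], [7]. With function approximation, the methods of [9] and [10] create new fictitious data in every round, either random pseudo-rewards or optimistic labels for the current contexts. SQIL [11] replays demonstrations with reward one, as a method for imitation. We know of no earlier sublinear regret bound, under an arbitrary context distribution, for a greedy neural network whose only source of exploration is a fixed list of labeled context-action pairs.

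### B. Bandits with General Function Classes

For a finite class $\mathcal F$, regret $\tilde O(\sqrt{KT\ln|\mathcal F|})$ is attained by randomization [12], [13] or by explicit bonuses [14], while $\epsilon$-greedy has exponent $2/3$ [23]. Reward-biased estimation [15]–[17] adds the optimal value of a model to the training objective. Theorem 4 is a finite-sample form of that idea, included for comparison. Our main results, Theorems 3 and 5, concern an ordinary supervised loss, which contains no maximum over actions.

The argument that a size-optimal network cannot be improved by attaching a small one is taken from Błasiok et al. [18], who use it to prove multicalibration. Lemma 3 is the counting argument of [14], [19]. Our lower bounds are related in spirit to those for learning under covariate shift [21] and for least squares on smoothed data [22].

## III. Background and Problem Formulation

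### A. Contextual Bandit Problem

In round $t$, a context $s_t\in[0,1]^d$ is drawn independently from a distribution $P$. Its coordinates may be pixels or pretrained features. The learner chooses $a_t\in\{1,\dots,K\}$, where $K\ge2$, and we write $z_t=(s_t,a_t)$. It receives a reward $R_t\in[0,1]$ whose mean, given $z_t$ and the past, is $r(z_t)$. The expected cumulative regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big[\max_a r(s_t,a)-r(s_t,a_t)\Big].$$

We write $\mathbb E_s$ for an average over a fresh $s\sim P$, and $x_+=\max(x,0)$.

### B. Networks

We use ReLU networks in fixed-point arithmetic. Fix an even integer $B\ge T$. A network is a directed acyclic graph with $d$ inputs and $K$ outputs, in which every hidden unit has an outgoing edge. Weights and biases are multiples of $1/B$ in $[-B,B]$. Each non-input unit computes the positive part of its bias plus its weighted inputs, rounded down to a multiple of $1/B$. Outputs are also clipped at one.

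The size $|f|$ is the number of edges, and $f(s,a)$ is the $a$th output. The greedy action $\pi_f(s)$ is the smallest maximizer of $f(s,\cdot)$. We set

$$\ell=10\ln(d+4B),\qquad L(f)=\ell\,(|f|+K).$$

The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ell$.

## IV. Greedy Algorithm with a Core Set of Successes

The core set consists of $k$ independent image-pose pairs $\tilde z_1,\dots,\tilde z_k$ from a distribution $\mu$, all labeled one. For example, $\mu$ may be the distribution of the grasps that succeeded in simulation. These grasps need not succeed in reality. The training objective is

$$J_t(f)=\sum_{i<t}\big(R_i-f(z_i)\big)^2+\sum_{i=1}^k\big|1-f(\tilde z_i)\big|+\lambda|f|. \tag{1}$$

We keep the absolute error of [1] on the core set. On real data we square the error, since the absolute error estimates a median rather than a mean.

**Algorithm 1** Greedy with a Success Core Set (GSC)

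> Input: $T$, $1\le k\le T$, $\lambda\ge2\ell$
> Draw $\tilde z_1,\dots,\tilde z_k$ from $\mu$
> **for** $t=1,\dots,T$ **do**
> &emsp;Find any network $f_t$ with $J_t(f_t)\le\min_fJ_t(f)+2\lambda$
> &emsp;Observe $s_t$, play $a_t=\pi_{f_t}(s_t)$, and store $(z_t,R_t)$
> **end for**

We call such a network *admissible* and write $\pi_t=\pi_{f_t}$. Comparison with the zero network gives $\lambda|f_t|\le2T+2\lambda$, so $|f_t|\le3T$. Our results are statistical, and we do not claim that gradient descent finds an admissible network. The upper bounds use admissibility only to compare $f_t$ with three specific networks.

## V. Theoretical Analysis

We first show that the trained network is nearly optimistic and corrects its own overestimates. We then derive the regret bounds.

### A. Assumptions

**Assumption 1** (Coverage). *There is a deterministic optimal policy $\pi^\star$ such that the law of $(s,\pi^\star(s))$, for $s\sim P$, is at most $C\mu$.*

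**Assumption 2** (Approximation). *There is a network $f^\star$ such that*

$$|f^\star|+K+T\,\mathbb E_s\max_a\big(f^\star(s,a)-r(s,a)\big)^2\le W\le T .$$

If $r$ is itself a network, we may take $W=|r|+K$. In general, $W/T$ is a form of Barron's index of resolvability [20]. For instance, if size $m$ achieves squared error $O(1/m)$, then $W=O(K+\sqrt T)$.

Let $\kappa\in(0,\infty]$ be the smallest constant with $\mu(E\times\{a\})\le\kappa P(E)$ for all $E$ and $a$. If the simulator produces images that never occur in reality, we set $\kappa=\infty$, which is allowed. If the core images follow $P$, then $\kappa\le1$. If, in addition, the poses are uniform, then $\kappa=1/K$ and Assumption 1 holds with $C=K$ for every $r$. Considering the whole space and the graph of $\pi^\star$ shows that $C\ge1$, $\kappa K\ge1$ and $C\kappa\ge1$.

### B. Exploration Caused by the Core Set

For a network $f$, define its underestimate and its greedy overestimate by

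$$v_f=(f^\star-f)_+,\qquad u_f(s,a)=(f-f^\star)_+(s,a)\,\mathbf 1\{a=\pi_f(s)\}.$$

Either error can be removed by a patch whose size does not depend on $|f|$.

**Lemma 1.** *Both $f+v_f$ and $f-u_f$ are computed by networks of size at most $|f|+20W$.*

*Proof.* Place $f$ and $f^\star$ side by side. Since $\min(x,1)=x-(x-1)_+$, their clipped outputs $f_a$ and $f^\star_a$ become hidden units at a cost of $6K$ edges. The outputs $f_a+(f^\star_a-f_a)_+$ need $4K$ more edges, which proves the first claim.

For the second claim, compute the running maxima $m_1=f_1$ and $m_a=m_{a-1}+(f_a-m_{a-1})_+$. Then compute

$$p_a=(m_K-f_a)_+,\qquad q_a=(m_{a-1}-f_a+1/B)_+,\qquad q_1=0.$$

All values are multiples of $1/B$, so no rounding occurs. The sum $p_a+q_a$ is zero if $a=\pi_f(s)$ and is at least $1/B$ otherwise. Hence

$$u_f(s,a)=(f_a-f^\star_a-Bp_a-Bq_a)_+ .$$

Including the final subtraction, we add at most $6+4+2+2+4+2=20$ edges per action. ∎

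Let $n_t(s,a)=|\{i<t:\pi_i(s)=a\}|$ be the number of earlier policies that would choose $a$ on $s$. Define

$$\|h\|_t^2=\mathbb E_s\sum_a n_t(s,a)h(s,a)^2,$$

$$G_t(h)=\sum_{i<t}\Big[h(z_i)^2-2h(z_i)\big(R_i-f^\star(z_i)\big)\Big].$$

Thus $G_t(h)$ is the squared loss of $f^\star+h$ minus that of $f^\star$. Let $D=4\sum_{t\le T}(r-f^\star)^2(z_t)$, so that $\mathbb ED\le4W$. We write $\mu(h)=\int h\,d\mu$.

**Lemma 2.** *With probability at least $1-1/T$, the following inequalities hold for all $t\le T$, all networks with $|f|\le3T$, and all $h\in\{f-f^\star,\,u_f,\,-v_f\}$:*

$$G_t(h)\ge\tfrac15\|h\|_t^2-D-L(f), \tag{2}$$

$$\sum_{i}u_f(\tilde z_i)\le2k\mu(u_f)+L(f),\qquad \sum_i v_f(\tilde z_i)\ge\tfrac k2\mu(v_f)-L(f). \tag{3}$$

*Proof.* Fix $h$ and put $\delta=r-f^\star$. Given the past and $z_i$, with all functions evaluated at $z_i$, Hoeffding's lemma gives

$$\mathbb E\,e^{2h(R_i-f^\star)-h^2-4\delta^2}\le e^{-h^2/2+2h\delta-4\delta^2}\le e^{-h^2/4}\le1-h^2/5 .$$

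The policy $\pi_i$ is fixed before $s_i$ is drawn. Averaging over $s_i$ therefore shows that

$$\exp\Big(-G_t(h)+\tfrac15\|h\|_t^2-4\sum_{i<t}\delta(z_i)^2\Big)$$

is a supermartingale. By Ville's inequality, (2) fails for some $t$ with probability at most $e^{-L(f)}$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. By Markov's inequality, each part of (3) also fails with probability at most $e^{-L(f)}$.

A network with $m\le3T$ edges has at most $d+4B$ nodes. It is specified by its $m$ weighted edges and at most $m+K$ biases, so there are at most $(d+4B)^{6(m+K)}$ such networks. The total failure probability is at most $5\sum_{m\ge0}(d+4B)^{-4(m+K)}\le1/T$. ∎

Write $u_t=u_{f_t}$, $v_t=v_{f_t}$ and $y_t=\mathbb E_s\,u_t(s,\pi_t(s))$.

**Theorem 1.** *Let $\beta=25\lambda W+4\ell k/\lambda+3D$. On the event of Lemma 2, for every $t\le T$,*

$$\mu(v_t)\le\frac{2\beta}{k},\qquad \tfrac15\|u_t\|_t^2\le\beta+k\min\{1,2\kappa y_t\},$$

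*where the minimum is read as $1$ if $\kappa=\infty$.*

*Proof.* First, compare $f_t$ with $f^\star$. Their core losses differ by at most $k$. Admissibility, (2) and $W\ge2$ give

$$\lambda(|f_t|+K)-L(f_t)\le2\lambda W+k+D.$$

Since $\lambda\ge2\ell$, the left side is at least $\lambda L(f_t)/(2\ell)$. Thus

$$L(f_t)\le2\lambda W+2\ell k/\lambda+D. \tag{4}$$

Next, let $h$ be $u_t$ or $-v_t$, and compare $f_t$ with $f_t-h$. Wherever $h\neq0$ we have $f_t-h=f^\star$, so the two squared losses differ by exactly $G_t(h)$. By Lemma 1,

$$G_t(h)-\sum_i h(\tilde z_i)\le20\lambda W+2\lambda\le21\lambda W. \tag{5}$$

By (4), $21\lambda W+D+2L(f_t)\le\beta$. For $h=-v_t$, inequalities (2), (3) and (5) now give $\frac k2\mu(v_t)\le\beta$. For $h=u_t$, they give $\frac15\|u_t\|_t^2\le\beta+2k\mu(u_t)$. The last term may be replaced by $k$, because $u_t\le1$. Finally, $u_t(s,\cdot)$ vanishes off $\pi_t(s)$, so $\mu(u_t)\le\kappa y_t$. ∎

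The first bound says that the network stays nearly optimistic on $\mu$, whichever actions were played. The second says that a greedy action cannot be greatly overestimated if many earlier policies chose it. When $\kappa<\infty$, its right side involves only the error on the greedy action. This matters because the other actions may remain overestimated by a constant forever.

### C. Upper Bounds for Expected Cumulative Regret

Let $Y=\sum_{t\le T}y_t$ and $H=1+\ln T$.

**Lemma 3.** $\;Y\le K+\big(KH\sum_{t\le T}\|u_t\|_t^2\big)^{1/2}$.

*Proof.* Fix $s$ and put $\nu_t=n_t(s,\pi_t(s))$. At most $K$ rounds have $\nu_t=0$. Over the other rounds, $\sum_t1/\nu_t\le KH$. In these rounds, write $u_t=\nu_t^{-1/2}\cdot\nu_t^{1/2}u_t$ and apply the Cauchy–Schwarz inequality jointly in $s$ and $t$. ∎

**Theorem 2.** *Let $\bar\beta=\lambda W+\ell k/\lambda$. Every admissible run of GSC satisfies*

$$\mathcal R_T=O\Big(\frac{CT\bar\beta}{k}+\sqrt{KHT\bar\beta}+\min\big\{\sqrt{KHTk},\ \kappa KHk\big\}\Big).$$

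*Proof.* Since $f_t(s,\pi^\star(s))\le f_t(s,\pi_t(s))$,

$$f^\star(s,\pi^\star(s))-f^\star(s,\pi_t(s))\le v_t(s,\pi^\star(s))+u_t(s,\pi_t(s)).$$

By Assumptions 1 and 2, the conditional expected regret of round $t$ is at most $C\mu(v_t)+y_t+2\sqrt{W/T}$.

On the event of Lemma 2, the first terms sum to at most $2CT\beta/k$. Theorem 1 and Lemma 3 give

$$Y\le K+\sqrt{5KHT\beta}+\sqrt{5KHk\min\{T,2\kappa Y\}}.$$

The last term is at most $\sqrt{5KHTk}$. If $\kappa<\infty$, it is also at most $Y/2+5\kappa KHk$, which yields

$$Y\le2K+2\sqrt{5KHT\beta}+10\kappa KHk. \tag{6}$$

The complementary event adds at most one to the regret. We take expectations, using $\mathbb E\beta\le26\bar\beta$ and Jensen's inequality. The terms $K$ and $\sqrt{TW}$ are absorbed by $\sqrt{KHT\bar\beta}$. ∎

The first term is the cost of insufficient optimism, and the second is an estimation error. The third is the cost of refuting wrong labels in the core set. Balancing them gives the no-regret property.

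**Theorem 3.** *Set $\lambda=2\ell\sqrt{k/W}$.*

*(i) With $k=\lceil C\sqrt{TW/K}\rceil$, for any $\kappa\le\infty$,*
$$\mathcal R_T=\tilde O\big(C^{1/2}(KW)^{1/4}T^{3/4}\big).$$

*(ii) If $\kappa<\infty$, then with $k=\lceil (C^2WT^2/(\kappa K)^2)^{1/3}\rceil$,*
$$\mathcal R_T=\tilde O\big((C^2\kappa KW)^{1/3}T^{2/3}\big).$$

*Proof.* If $k\notin[W,T]$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise $\lambda\ge2\ell$ and $\bar\beta\le3\ell\sqrt{kW}$. Up to logarithms, the three terms of Theorem 2 are

$$CT\sqrt{W/k},\qquad \sqrt{KT}\,(kW)^{1/4},\qquad \min\{\sqrt{KTk},\ \kappa Kk\}.$$

The second term is at most $\sqrt{KTk}$, because $W\le k$. It is also at most the geometric mean of the first term and $\kappa Kk$, because $C\kappa\ge1$. Substituting $k$ proves both parts. ∎

In particular, no simulator is needed. If uniformly random poses on unlabeled real images are declared successes, the regret is $\tilde O((K^2W)^{1/3}T^{2/3})$. This has the same exponent as $\epsilon$-greedy.

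The gap to $\sqrt T$ comes from the term $\ell k/\lambda$ in (4): the network spends weights on fitting core labels of irrelevant poses. This term disappears if a label says only that some pose succeeds.

**Theorem 4.** *Draw $k=\lceil\sqrt{TW/K}\rceil$ images $\tilde s_i$ from $P$, replace the core loss in (1) by $\sum_i|1-\max_af(\tilde s_i,a)|$, and set $\lambda=3\ell$. Under Assumption 2, $\mathcal R_T=\tilde O(\sqrt{KWT})$.*

*Proof.* Let $w_f=\max_af(\cdot,a)-\max_af^\star(\cdot,a)$, with positive and negative parts $w_f^\pm$. The proof of Lemma 2 gives (3) with $w_f^+,w_f^-,P$ in place of $u_f,v_f,\mu$. For $f=f_t$ we have $\mathbb E_sw_f^+\le y_t$ and $\|u_t\|_t\le\|f_t-f^\star\|_t$.

Compare $f_t$ with $f^\star$. The three terms $L(f_t)$ from (2) and (3) are cancelled by $\lambda(|f_t|+K)$. Hence

$$\tfrac15\|u_t\|_t^2+\tfrac k2\,\mathbb E_sw^-_{f_t}\le2ky_t+\beta',\qquad \beta'=6\ell W+D.$$

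Thus (6) holds with $\kappa=1$ and $\beta=\beta'$. The conditional expected regret of round $t$ is at most

$$\mathbb E_sw_{f_t}^-+y_t+2\sqrt{W/T}\le5y_t+2\beta'/k+2\sqrt{W/T}.$$

Summing and taking expectations proves the claim. ∎

## VI. Lower Bounds

We now show that no tuning improves the exponents of Theorem 3. Like the upper bounds, this statement concerns the worst admissible run. The constructions use ties and the tolerance $2\lambda$, which is the price of two edges.

**Theorem 5.** *Let $T$ be sufficiently large, $1\le k\le T$ and $\lambda\ge20\ln T$. Among problems with $K=2$, $C=2$, $W=4$ and $d=T$:*

*(i) some problem and admissible run have $\mathcal R_T=\Omega(T^{3/4})$;*

*(ii) some problem with core images drawn from $P$, and some admissible run, have $\mathcal R_T=\Omega(T^{2/3})$.*

*Proof.* We give three problems with deterministic rewards, padded with zero coordinates. In each we prescribe the networks. If a prescribed network is not admissible, the run uses a minimizer instead.

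*Problem A: regret $\Omega(T\min\{1,\lambda/k\})$.* Let $s\in\{0,1\}$ with $P(1)=\min\{1,\lambda/(2k)\}$. Let $r(s,1)=1$ and $r(s,2)=1/2$, and let $\mu$ pair $s\sim P$ with action 1.

The network $f(s,1)=1-s$, $f(s,2)=1/2$ has one edge and no loss on the data that it collects. With probability at least $1/2$, at most $\lambda$ core examples have $s=1$. Then $J_t(f)\le2\lambda$ for all $t$, so $f$ is always admissible. It loses $1/2$ whenever $s=1$.

This proves the theorem if $k\le1000\lambda$. From now on, assume $k>1000\lambda$.

*Problem B: regret $\Omega(k+T/\lambda)$.* Put $m=\lfloor k/(400\lambda)\rfloor$ and $t_0=\lfloor k/20\rfloor$. The contexts are:

- $o$, of probability $1/2$;
- $g_1,\dots,g_m$, each of probability $1/(10k)$;
- $b_1,\dots,b_m$, which share the remaining probability equally.

The coordinates are the indicators $\chi$ of $\{g_1,\dots,g_m\}$, $\psi_j$ of $\{b_j\}$, and $\psi'_j$ of $\{b_j,g_j\}$. Let $r(\cdot,1)=\chi$ and $r(\cdot,2)=1-\chi/2$. The distribution $\mu$ draws $s\sim P$ and attaches action 1 at $g_j$, action 2 at $b_j$, and a uniform action at $o$.

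Let $n_o$ and $n_j$ count the past plays of $(o,1)$ and $(b_j,1)$. We prescribe

$$f_t(\cdot,2)=1-\chi/2,\qquad f_t(\cdot,1)=\Big(\theta_t-\sum_{j:\,n_j\ge\lambda}\phi_j\Big)_+ .$$

Here $\theta_t=1$ for $t\le t_0$, and $\theta_t=1-1/B$ afterwards. We take $\phi_j=\psi'_j$ if $(g_j,1)$ occurs in neither the core set nor the history, and $\phi_j=\psi_j$ otherwise.

After round $t_0$, action 1 is never played at $o$ or $b_j$. Hence $F:=n_o+\sum_j\min\{\lambda,n_j\}\le t_0$ in every round. Moreover,

$$J_t(f_t)\le F+\lambda+(k+T)/B\le F+2\lambda.$$

Let $q$ count the core examples $(o,1)$. By Chebyshev's inequality, $q\ge k/10\ge2F$ with probability at least $0.99$. Suppose this holds, take any network $f$, and put $x=f(o,1)$. For each $j$, either $f$ pays for an edge from $\psi_j$ or $\psi'_j$, or $f(b_j,1)=x$. Therefore

$$J_t(f)\ge q(1-x)+Fx^2\ge F,$$

and $f_t$ is admissible in every round.

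Each visit to $o$ in the first $t_0$ rounds costs one, which gives regret $\Omega(k)$. Now fix $j$. The number of visits to $b_j$ in these rounds is binomial with mean at least $4\lambda$, so it is at least $\lambda$ with probability at least $0.9$. The context $g_j$ appears in the core set or in these rounds with probability at most $0.11$. Thus, with probability at least $3/4$, the run is as prescribed and $f_{t_0+1}(g_j,1)=0$. In that case $(g_j,1)$ is never played, and each later visit to $g_j$ costs $1/2$. Summing over $j$ gives regret $\Omega(mT/k)=\Omega(T/\lambda)$.

*Problem C: regret $\Omega(\sqrt{Tk})$.* Put $m=\lfloor k/(20\lambda)\rfloor$ and $N=\lceil100\sqrt{T/(m\lambda)}\rceil$, so that $mN\le T$. The distribution $P$ is uniform on contexts $b_{ji}$ with $j\le m$ and $i\le N$. Contexts $o_1,\dots,o_m$ occur only in simulation. The coordinate $\psi_{ji}$ is the indicator of $\{o_j,b_{ji}\}$. Let $r(\cdot,1)=0$ and $r(\cdot,2)=1$. With equal probability, $\mu$ draws $(s,2)$ with $s\sim P$, or $(o_j,1)$ with $j$ uniform.

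Let $q_j$ count the core examples $(o_j,1)$, and let $n_{ji}$ count the past plays of $(b_{ji},1)$. Put $n_j=\sum_in_{ji}$, and let $i(j)$ minimize $n_{ji}$. We consider two networks, both with $f(\cdot,2)=1$:

- $f(\cdot,1)=1$, whose objective is $F=\sum_jn_j$;
- $f(\cdot,1)=\sum_j\psi_{j\,i(j)}$, whose objective is $A=\sum_j(\lambda+n_{j\,i(j)})$.

We prescribe the first if $F<A$ and the second otherwise. In either case, a round fails with probability at least $1/N$.

We claim that this choice is admissible whenever all $q_j\ge3\lambda$ and all $n_{ji}\le\lambda/4$. Take any network, and let $x$ be its first output on the zero input. Suppose that it has edges from exactly $e$ coordinates of group $j$. Charge to group $j$ these edges and the losses for action 1 on its contexts.

- If $e=0$, the charge is $q_j(1-x)+n_jx^2$.
- If $e=1$, with coordinate $\psi_{ji}$, then $o_j$ and $b_{ji}$ receive the same value $y$. Since $q_j(1-y)+n_{ji}y^2\ge n_{ji}$, the charge is at least $\lambda+n_{ji}+(n_j-n_{ji})x^2$.
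- If $e\ge2$, the charge is at least $\lambda e+(n_j-\lambda e/4)x^2\ge\frac32\lambda+n_jx^2$.

In each case the charge is at least $(1-x^2)(\lambda+n_{j\,i(j)})+x^2n_j$. Hence the objective is at least $(1-x^2)A+x^2F\ge\min\{A,F\}$, which proves the claim.

It remains to check the two conditions along the prescribed run. A failure raises $F$ by one and $A$ by at most one, and $A\le\lambda m+F/N$. So the first network is used only in an initial segment of at most $2\lambda m$ rounds. We apply Chernoff bounds to three kinds of counts.

- Each $q_j$ has mean at least $10\lambda$, and we require $q_j\ge3\lambda$.
- The number of visits to $b_{ji}$ in the first $2\lambda m$ rounds has mean at most $\lambda/50$, and we require at most $\lambda/4$.
- The final value of $n_j$ is dominated by a sum of independent indicators with mean at most $2\lambda+T/(mN)\le N\lambda/40$, and we require $n_j\le N\lambda/5$.

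Each requirement fails with probability at most $e^{-\lambda/4}\le T^{-5}$. Suppose that all of them hold. After the initial segment, a failure increases only a smallest count of its group, to at most $\lambda/5+1\le\lambda/4$. Both conditions therefore hold throughout, and the regret is at least $T/N-O(T^{-3})=\Omega(\sqrt{Tk})$.

*Conclusion of the proof.* In Problems A and B the core images follow $P$. Since $(T\lambda/k)\cdot(T/\lambda)\cdot k=T^2$, one of these problems has regret $\Omega(T^{2/3})$. Since $(T\lambda/k)\cdot(T/\lambda)\cdot(\sqrt{Tk})^2=T^3$, one of the three problems has regret $\Omega(T^{3/4})$. ∎

## VII. Conclusion

We have shown that a fixed core set of successes can replace entropy regularization in a neural contextual bandit. Greedy play on a size-penalized network then has worst-case regret exponent exactly $3/4$, and exactly $2/3$ when the core images are distributed as the real ones. For this algorithm, a visual gap between simulation and reality therefore has a polynomial price. It remains open whether gradient-based fine-tuning satisfies the three comparisons used in Theorem 1, and whether a particular rule for choosing among admissible networks avoids the lower bounds.
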